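# Estimating a maximum skewness portfolio – the sample three-moments frontier in large markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find, to first order, what three-moments portfolio choice delivers when the co-skewnesses of $n$ assets are estimated from $T$ independent, identically distributed observations. We suppose that $n\to\infty$, $T/n\to\infty$, $\log T=o(n)$, and that standardised portfolio returns have bounded moments of some order above six. Over any closed non-random set of unit-variance portfolios, the maximum of sample skewness is then approximated by the maximum of true skewness, plus an independent Gaussian field, plus the contribution of the portfolio's few best dates. Let $\Lambda$ be the cube of the largest Mahalanobis distance in the sample, divided by $T$. In linear factor markets with independent shocks, bounded $\Lambda$ and a non-vanishing Sharpe ratio, the sample frontier is asymptotically the true frontier of a market with one more asset, a lottery of skewness $\Lambda$. For normal returns the maximum sample skewness is obtained for all the sample sizes above. As $T/n^2$ falls below about $0.1145$, the maximising portfolio abruptly becomes a bet on a single date.

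*JEL classification:* C13; C58; C61; G11

*Keywords:* Efficient set; Estimation error; Higher moments; Large markets; Skewness.

## 1. Introduction

A taste for positive skewness has been part of portfolio theory for half a century (e.g. Kraus and Litzenberger, 1976). Athayde and Flôres (2001) described the resulting optimal set for $n$ risky assets and a riskless one, with short sales allowed. They showed that it is a cone over a single *isovariance curve*, whose landmarks are the Markowitz portfolio and the maximum skewness portfolio. They closed by calling for applications, in order to learn how much is lost by staying with Markowitz.

Any application must first estimate about $n^3/6$ co-skewnesses, and the optimiser will exploit the errors. This paper determines which curve is then obtained. By *frontier* we mean the highest skewness attainable for a given mean and variance.

With two moments, random matrix theory answers the corresponding question (Bai et al., 2009; El Karoui, 2010). With higher moments, the damage is well documented and has motivated structured and shrinkage estimators (Martellini and Ziemann, 2010; Ruelloux et al., 2026; Li et al., 2026). As far as we know, the existing theory gives only its order of magnitude.

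Guédon and Rudelson (2007), Adamczak et al. (2010) and Vershynin (2011) identified $n^{3/2}$ as the sample size needed to estimate all third moments uniformly. The last of these assumes twelve moments and observations of length $O(\sqrt n)$. Al-Ghattas et al. (2025) bounded the uniform error by a multiple of $\sqrt{n/T}+n^{3/2}/T$ for sub-Gaussian data. Tikhomirov (2018) has a heavy-tailed counterpart for covariances. It is known that a single observation explains the second term, and Hyvärinen et al. (1999) observed such "spikes" in independent component analysis.

Maximum sample skewness is also the normality test of Malkovich and Afifi (1973). Its limit law is known for fixed $n$ (Baringhaus and Henze, 1991). Bickel et al. (2018) and Montanari and Zhou (2022) study the empirical distributions of projections when $n$ grows with $T$, in metrics that do not register one date's effect on a third moment. None of these results locates the sample frontier of a large market.

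We work with independent, identically distributed observations having more than six moments, and with $T$ much larger than $n$ but subexponential in it. Our main result, Proposition 1, reduces the estimation error to two sources. Ordinary dates act together as a Gaussian field, and a bounded number of dates act individually. The result needs no independence across assets, and it allows arbitrary non-random closed constraints on unit-variance portfolios.

We then solve the reduced problem in two classes of markets, now with all three moments estimated and the Sharpe ratio bounded away from zero.

In linear factor markets, as long as the error stays bounded, the sample behaves as if an extra lottery asset were on sale. When the lottery is more skewed than every real portfolio, the sample maximum skewness portfolio has asymptotically no true skewness.

In normal scale mixtures true skewness is zero, and the spurious frontier is given by a formula from spin glass theory. We prove this whenever the error is bounded, and for normal returns without that proviso. The normal case has a phase transition at $T\approx0.1145\,n^2$.

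Section two sets out the notation and two lemmas. Section three proves the general result, and section four illustrates it and examines the moment condition. Section five derives the frontiers, and section six concludes.

## 2. Preliminaries: notation and two lemmas

### 2.1 A standardised notation

Let $r_1,\dots,r_T$ be independent, identically distributed vectors of excess returns on $n$ assets. Their mean is $x$, their covariance matrix $M_2$ is positive definite, and their co-skewness matrix is $M_3$. Put $X_t=M_2^{-1/2}(r_t-x)$, and represent the portfolio with weights $\alpha$ by $u=M_2^{1/2}\alpha$. The unit-variance portfolios form the unit sphere $\mathbb S$.

The centred return of $u$ at date $t$ is $y_t(u)=u'X_t$. With bars denoting averages over dates, its true and sample skewnesses are

$$s(u)=E\,y_t(u)^3=\alpha'M_3(\alpha\otimes\alpha),\qquad \hat s(u)=\frac1T\sum_t\big(y_t(u)-\bar y(u)\big)^3 .$$

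Limits are taken as $n\to\infty$, and the law of returns may change with $n$. Unless otherwise stated we assume:

**(A1)** $T/n\to\infty$ and $(\log T)/n\to0$.

**(A2)** There are constants $q>6$ and $K$ such that $E|u'X_t|^q\le K$ for all $n$ and all $u\in\mathbb S$.

The letter $C$ denotes constants depending only on $q$ and $K$, and $c=(q-6)/4$. For a function on $\mathbb S$ we write $\|g\|=\sup_{\mathbb S}|g|$. By Bernstein's inequality on great circles, a polynomial $g$ of degree three is $3\|g\|$-Lipschitz on $\mathbb S$ for the geodesic distance.

The size of the estimation error is governed by

$$\gamma=\sqrt{n/T}\qquad\text{and}\qquad \Lambda=D^3/T,\quad\text{where } D=\max_t|X_t| .$$

A *rate* is any non-random sequence $\zeta\ge\gamma$ such that $\Lambda=O_P(\zeta)$. For normal returns, $\gamma+n^{3/2}/T$ is a rate. Given a rate, put $\ell=(T\zeta)^{1/3}$. Then

$$D=O_P(\ell),\qquad \ell^3\ge\sqrt{nT},\qquad T\ell^{-q}\to0,\qquad n=O(\ell^2). \tag{1}$$

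The last relation holds because $|X_t|^2/n$ has mean one and bounded variance, so that $D^2\ge T^{-1}\sum_t|X_t|^2=n(1+o_P(1))$.

Let $h(y)=y^3-3y$. Let $G$ be the centred Gaussian field on $\mathbb S$, independent of the sample, with

$$\operatorname{Cov}\big(G(u),G(v)\big)=\operatorname{Cov}\big(h(u'X_t),h(v'X_t)\big).$$

It is a random odd polynomial of degree three. The Appendix shows that $E\|G\|\le C\sqrt n$.

Finally, let $\mathcal I_k$ be the family of sets of at most $k$ dates, including the empty set. The contribution to skewness of the $k$ best dates of $u$ is

$$P_k(u)=\frac1T\max_{I\in\mathcal I_k}\sum_{t\in I}y_t(u)^3 .$$

We shall let $n\to\infty$ first and $k\to\infty$ afterwards. We write $Z=o_*(1)$ if $\lim_k\limsup_nP(|Z|>\eta)=0$ for every $\eta>0$, and $o_*(\zeta)$ for $\zeta\,o_*(1)$. An $o_*(1)$ variable that does not depend on $k$ is $o_P(1)$.

### 2.2 Counting and comparison

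The first lemma limits the number of large returns that a portfolio chosen with hindsight can have. Let

$$N_u(z)=\#\{t:y_t(u)>z\},\qquad \Delta(z)=\sup_{u\in\mathbb S}|N_u(z)-EN_u(z)| .$$

**Counting Lemma:** Let (A2) hold, $T\ge n$ and $b\ge\sqrt n$. THEN $E\Delta(z)\le C\sqrt{nT}$ for every $z$ and, for $1\le z\le b$,

$$E\big[\Delta(z)\,1\{D\le b\}\big]\le C\big(\sqrt{nT}\,z^{-3-c}+b^2z^{-2}\big).$$

*Proof:* See the Appendix.

The second lemma concerns ordinary returns. Write $[y]_L$ for $y$ clipped to $[-L,L]$, put $h_L(y)=h([y]_L)$, and define

$$W_L(u)=\frac1{\sqrt{nT}}\sum_t\big(h_L(y_t(u))-Eh_L(y_t(u))\big).$$

**Comparison Lemma:** Fix $k$ and $L\ge2$. Let $\mathcal A\subset\mathbb S$ be non-empty, closed and non-random. For each $I\in\mathcal I_k$, let $F_I$ be a continuous function on $\mathcal A$ that is determined by $(X_t)_{t\in I}$. THEN:

i) $\displaystyle\max_{I\in\mathcal I_k}\Big|\max_{\mathcal A}(F_I+W_L)-\max_{\mathcal A}(F_I+G/\sqrt n)\Big|\le CL^{-c}+o_P(1)$.

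ii) Let $H$ be non-random with $TH^{-q}\to0$, and let $\eta>0$. With probability tending to one, some pair $(I,u)\in\mathcal I_k\times\mathcal A$ maximises $F_I(u)+W_L(u)$ to within $\eta$ and has $|y_t(u)|\le H$ for all $t\notin I$.

*Proof:* See the Appendix.

Part ii) is needed because the cube is odd. A portfolio fitted to the ordinary dates might suffer a huge loss on some other date, and this must be ruled out.

## 3. Sample optimal portfolios

We first suppose that only skewness is estimated. The set $\mathcal A$ below may express a target return, a ban on short sales or any other closed restriction. The function $f$ may express a reward for mean return or a trading cost.

**Proposition 1:** Assume (A1) and (A2), and let $\zeta$ be a rate. For each $n$, let $\mathcal A\subset\mathbb S$ be non-empty and closed and let $f$ be continuous on $\mathcal A$, both non-random. THEN

$$\max_{\mathcal A}\,\big[f+\hat s\big]=\max_{\mathcal A}\Big[f+s+\frac{G}{\sqrt T}+P_k\Big]+o_*(\zeta). \tag{2}$$

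*Proof:* For $k\ge2$ put $L=k$, $\delta=k^{-2/5}$ and $H=\delta\ell$. Let $J(u)=\{t:|y_t(u)|>H\}$ and $\nu=\max_u|J(u)|$. We first show that

$$\lim_k\limsup_nP(\nu>k)=0 \tag{3}$$

and that, uniformly in $u\in\mathbb S$,

$$\hat s(u)=s(u)+\gamma W_L(u)+\frac1T\sum_{t\in J(u)}y_t(u)^3+o_*(\zeta). \tag{4}$$

Let $b=A\ell$, where $A\ge1$ is a constant. By (1), for large $A$ we have $b\ge\sqrt n$, and the event $\{D\le b\}$ has probability as close to one as we wish. It therefore suffices to bound expectations on this event, for fixed $A$. For large $n$ we also have $L\le H\le b$.

Since $\nu\le2\Delta(H)+TKH^{-q}$, the Counting Lemma and (1) give

$$E\big[\nu\,1\{D\le b\}\big]\le CA^2\delta^{-2}+o(1). \tag{5}$$

As $\delta^{-2}=k^{4/5}$, Markov's inequality proves (3).

For a continuously differentiable $g$ and $0\le z_1\le z_2$, the function $\tilde g(y)=g([y]_{z_2})-g([y]_{z_1})$ equals $\int_{z_1}^{z_2}\big(g'(z)1\{y>z\}-g'(-z)1\{-y>z\}\big)dz$. Hence

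$$\Big\|\sum_t\big(\tilde g(y_t)-E\tilde g(y_t)\big)\Big\|\le\int_{z_1}^{z_2}\big(|g'(z)|+|g'(-z)|\big)\Delta(z)\,dz . \tag{6}$$

Now split $h=h_L+(h_H-h_L)+(h-h_H)$, and recall that $Eh(y_t(u))=s(u)$ and $T\zeta=\ell^3$.

The centred average of $h_L$ is $\gamma W_L$.

For $h_H-h_L$, apply (6) with $g=h$, $z_1=L$ and $z_2=H$. By the Counting Lemma, the right side has expectation on $\{D\le b\}$ at most

$$C\big(\sqrt{nT}\,L^{-c}+b^2H\big)\le C\ell^3\big(L^{-c}+A^2\delta\big).$$

The function $h-h_H$ vanishes for $|y|\le H$, and elsewhere it differs from $y^3$ by at most $3|y|+H^3$. Its sum over dates thus differs from $\sum_{t\in J(u)}y_t^3$ by at most $\nu(3b+H^3)$. By (5), this has expectation at most $\ell^3(CA^2\delta+o(1))$. Its centring term satisfies $T|E(h-h_H)(y_t)|\le TKH^{3-q}=o(\ell^3)$.

This proves (4) with $\overline{h(y)}$ in place of $\hat s$. The two are related by

$$\hat s=\overline{h(y)}-3\bar y\,\big(\overline{y^2}-1\big)+2\bar y^3,$$

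and $\|\bar y\|=|\bar X|=O_P(\gamma)$. Apply (6) with $g(y)=y^2$, $z_1=0$ and $z_2=b$, and note that $E(y_t^2-[y_t]_b^2)\le Kb^{2-q}$. This gives

$$\big\|\overline{y^2}-1\big\|=O_P\big(\gamma+T^{-1}\ell^2\log\ell\big), \tag{7}$$

which is $O_P(\zeta)$. So $\|\hat s-\overline{h(y)}\|=o_P(\zeta)$, and (4) follows.

To pass from (4) to (2), put

$$F_I=\gamma^{-1}\Big(f+s+\frac1T\sum_{t\in I}y_t^3\Big),\qquad V=\gamma\max_{I\in\mathcal I_k}\max_{\mathcal A}\,(F_I+W_L).$$

By part i) of the Comparison Lemma, $V$ differs by $o_*(\gamma)$ from the maximum on the right of (2).

When $\nu\le k$, every $J(u)$ belongs to $\mathcal I_k$. So (3) and (4) give $\max_{\mathcal A}(f+\hat s)\le V+o_*(\zeta)$.

Conversely, $TH^{-q}\to0$ by (1), so part ii) provides a nearly optimal pair $(I,u)$ with $J(u)\subset I$. For this pair,

$$\sum_{t\in J(u)}y_t(u)^3\ge\sum_{t\in I}y_t(u)^3-kH^3,\qquad kH^3=k^{-1/5}\ell^3 .$$

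Then (4) gives $f(u)+\hat s(u)\ge V-\eta\gamma-o_*(\zeta)$, and $\eta$ is arbitrary. ∎

A first consequence is the exact size of the worst error, whatever the law of returns.

**Proposition 2:** Assume (A1), (A2) and $\Lambda=O_P(1)$. THEN $\|\hat s-s\|=\Lambda+o_P(1)$.

*Proof:* Put $Y_t=X_t/T^{1/3}$, so that $\max_t|Y_t|^3=\Lambda$. Conditioning on $Y_{t'}$ and using (A2),

$$P\big(|Y_t'Y_{t'}|>\eta|Y_{t'}|\ \text{ for some } t\ne t'\big)\le K\eta^{-q}\,T^{2-q/3}\to0 .$$

Thus

$$\max_{t\neq t'}|Y_t'Y_{t'}|=o_P(1). \tag{8}$$

For fixed $k$, the Gram matrices of the families $(Y_t)_{t\in I}$ therefore have norm at most $\Lambda^{2/3}+o_P(1)$. Hence, uniformly in $I\in\mathcal I_k$ and $|v|\le1$,

$$\sum_{t\in I}|v'Y_t|^3\le\Big(\sum_{t\in I}(v'Y_t)^2\Big)^{3/2}\le\Lambda|v|^3+o_P(1). \tag{9}$$

If $t^*$ is a date with $|X_{t^*}|=D$, then $P_k(X_{t^*}/D)\ge\Lambda$. So $\max_{\mathbb S}P_k=\Lambda+o_P(1)$.

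Now apply Proposition 1 with $\zeta=1$, $f=-s$ and $\mathcal A=\mathbb S$. Since $\|G\|/\sqrt T=O_P(\gamma)$ and $\hat s-s$ is odd, the result follows. ∎

## 4. Examples and the role of the assumptions

We begin with independent assets. These have null covariances and co-skewnesses, as in the example solved by Athayde and Flôres. Suppose that their standardised returns have bounded $q$-th moments, so that (A2) holds by Rosenthal's inequality. The same inequality gives $E\big||X_t|^2-n\big|^{q/2}\le Cn^{q/4}$.

If $T$ is of order $n^{3/2}$, then $Tn^{-q/4}\to0$, and a union bound gives $D^2=n(1+o_P(1))$. Hence

$$\Lambda=n^{3/2}/T+o_P(1), \tag{10}$$

and this is also the worst error in skewness.

A common volatility factor makes matters worse. For multivariate Student returns with $d>6$ degrees of freedom, $D$ is of order $\sqrt n\,T^{1/d}$. The error is then of order one when $T$ is of order $n^{3d/(2d-6)}$. This is $n^{9/4}$ for nine degrees of freedom, and it approaches $n^3$ as $d$ falls to six.

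Banning short sales does not remove the problem. Take independent normal assets, $T=o(n^2)$ and $\mathcal A=\{u\in\mathbb S:u\ge0\}$. If $\sum_{t\in I}\theta_t^2=1$, the vector $Z=\sum_{t\in I}\theta_tX_t$ is standard normal. Then $\max_{\mathcal A}u'Z=|Z_+|$ is within $\eta\sqrt n$ of $\sqrt{n/2}$, except with exponentially small probability.

A finite net of vectors $\theta$ and a union bound over $\mathcal I_k$ give $\sum_{t\in I}y_t(u)^2\le(n/2)(1+o_P(1))$ uniformly on $\mathcal A$. A single date attains this bound. Proposition 1 with $\zeta=n^{3/2}/T$ therefore gives

$$\max_{\mathcal A}\hat s=\big(2^{-3/2}+o_P(1)\big)\,n^{3/2}/T .$$

The ban only divides spurious skewness by $2\sqrt2$.

Finally, Proposition 2 is false for $q=6$. When $n+1$ is a power of two, there is a list of $2(n+1)^3$ vectors in $\{-1,1\}^n$ such that a uniformly drawn entry has six-wise independent symmetric coordinates (Alon et al., 1986). Let $X_t$ be such an entry and $T=\lceil n^{3/2}\rceil$. Then $E(u'X_t)^6\le15$, $s=0$ and $\Lambda\to1$.

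With probability tending to $1-e^{-1/4}$, two dates draw the same entry, and the expected number of such pairs is bounded. Condition on a given pair drawing a given entry, and let $u$ be that entry divided by $\sqrt n$. By Chebyshev's inequality, the first three sample moments of $y_t(u)$ over the other dates tend to $0$, $1$ and $0$. So $\hat s(u)=2+o_P(1)$, twice what the proposition would allow.

## 5. The estimated frontier

From now on all three moments are estimated. Let $\mu=M_2^{-1/2}x$. The Markowitz portfolio is $a_0=\mu/|\mu|$, and its Sharpe ratio is $|\mu|$. We add:

**(A3)** $|\mu|$ is bounded away from zero.

For $-1\le\rho\le1$, put

$$\mathbb S_\rho=\{u\in\mathbb S:a_0'u=\rho\},\qquad S(\rho)=\max_{\mathbb S_\rho}s .$$

Thus $S(\rho)$ is the highest skewness available at unit variance to an investor who keeps the fraction $\rho$ of the best Sharpe ratio. Its cube root traces the upper part of the isovariance curve of Athayde and Flôres, and their homothety property recovers the whole frontier from it.

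Let $\hat\Sigma$ be the sample covariance matrix of the $X_t$, and let $\hat\mu=\mu+\bar X$. The curve computed from the data is

$$\hat S(\rho)=\max\big\{\hat s(u):u'\hat\Sigma u=1,\ u'\hat\mu=\rho\,|\hat\Sigma^{-1/2}\hat\mu|\big\}.$$

The *sample maximum skewness portfolio* $\hat u$ is any maximiser over $\mathbb S$ of $\hat s(u)/(u'\hat\Sigma u)^{3/2}$.

In all cases below, $\hat\Sigma-I_n$ tends to zero in operator norm, in probability. This follows from (7) when $\zeta$ is bounded, and it is classical for normal returns.

The feasible set defining $\hat S(\rho)$ is $\hat\Sigma^{-1/2}O\,\mathbb S_\rho$, where $O$ is the plane rotation taking $a_0$ to the direction of $\hat\Sigma^{-1/2}\hat\mu$. By (A3), $O-I_n$ also tends to zero. Since $\hat s$ is a cubic form,

$$\sup_\rho\Big|\hat S(\rho)-\max_{\mathbb S_\rho}\hat s\Big|=o_P(\|\hat s\|),\qquad \hat s(\hat u)=\|\hat s\|\,(1+o_P(1)). \tag{11}$$

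Moreover, for any cubic form $g$, the quantity $\max_{\mathbb S_\rho}g$ is $3\|g\|$-Lipschitz in $\arccos\rho$. It will therefore be enough to prove our limits for each fixed $\rho$.

Call the market a *factor market* if, for some finite family of vectors $a_1,a_2,\dots$,

$$s(u)=\sum_{j\ge1}\kappa_j(a_j'u)^3,\qquad \sum_{j\ge1}a_ja_j'\preceq I_n,$$

with the $\kappa_j$ bounded uniformly in $j$ and $n$. This covers returns that are linear in any number of independent shocks of bounded standardised skewness. The shocks may also be multiplied by an independent common volatility.

Add to such a market one independent asset with zero excess mean, unit variance and skewness $\Lambda$. The enlarged market has the curve

$$S^\Lambda(\rho)=\max\big\{s(w)+\Lambda\theta^3:\ |w|^2+\theta^2=1,\ \theta\ge0,\ a_0'w=\rho\big\}.$$

**Proposition 3:** In a factor market satisfying (A1)–(A3), let $\Lambda=O_P(1)$ and $s^*=\max_{\mathbb S}s$. THEN, for every $\eta>0$:

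i) $\sup_\rho|\hat S(\rho)-S^\Lambda(\rho)|=o_P(1)$;

ii) on the event $\Lambda\le s^*-\eta$, we have $s(\hat u)=s^*+o_P(1)$;

iii) on the event $\Lambda\ge s^*+\eta$, we have $s(\hat u)=o_P(1)$ and $a_0'\hat u=o_P(1)$.

*Proof:* Keep the notation $Y_t$ and $t^*$ of Proposition 2. Since $\sum_{j\ge0}|a_j|^q\le n+1$, a union bound and (A2) give

$$\max_{t}\max_{j\ge0}|a_j'Y_t|=o_P(1). \tag{12}$$

Also, whenever $w$ and $w+v$ are bounded, the factor structure gives

$$s(w+v)-s(w)=O\Big(\max_{j\ge1}|a_j'v|\Big). \tag{13}$$

We first bound $\hat s$ from above. Fix $k$ and work on the event $\nu\le k$. For $u\in\mathbb S$, let $v$ be the projection of $u$ on the span of those $Y_t$ with $t\in J(u)$ and $|Y_t|\ge1/k$. Put $w=u-v$.

By (8), the Gram matrix of these $Y_t$ has smallest eigenvalue at least $k^{-2}-o_P(1)$. So $v$ is a combination of them with bounded coefficients. By (12) and (13), uniformly in $u$,

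$$s(u)=s(w)+o_P(1),\qquad a_0'u=a_0'w+o_P(1). \tag{14}$$

The other dates in $J(u)$ contribute at most $k^{-2}$ to (4). Part i) of the Comparison Lemma, with $F_I=0$, gives $\gamma\|W_L\|=o_P(1)$. So (4) and (9) yield

$$\hat s(u)\le s(w)+\Lambda|v|^3+o_*(1),\qquad |w|^2+|v|^2=1. \tag{15}$$

The right side is at most $S^\Lambda(a_0'w)+o_*(1)$. By (14), $\max_{\mathbb S_\rho}\hat s\le S^\Lambda(\rho)+o_P(1)$.

For the lower bound, fix $\epsilon>0$ and $\theta\in[0,\sqrt{1-\rho^2}]$. Let $w$ be a non-random maximiser of $s$ subject to $|w|^2=1-\theta^2$ and $a_0'w=\rho$. As in (12), $\max_t|w'Y_t|=o_P(1)$.

If $\Lambda\ge\epsilon$, put $\omega=X_{t^*}/D$. Otherwise draw $\omega$ uniformly from $\mathbb S$, so that $E\sum_{j\ge1}(a_j'\omega)^4\le3/n$. In both cases $w'\omega$ and $\max_{j\ge0}|a_j'\omega|$ are $o_P(1)$. Thus $w+\theta\omega$ is within $o_P(1)$ of a point $u\in\mathbb S_\rho$, and by (13)

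$$s(u)+P_k(u)\ge s(w)+\Lambda\theta^3-\epsilon-o_P(1).$$

Apply Proposition 1 with $\zeta=1$, $f=0$ and $\mathcal A=\mathbb S_\rho$. Taking $\theta$ in a fine finite grid and $\epsilon$ small gives $\max_{\mathbb S_\rho}\hat s\ge S^\Lambda(\rho)-o_P(1)$. With (11), this proves i).

It follows that $\hat s(\hat u)=\max(s^*,\Lambda)+o_P(1)$. Applying (15) to $\hat u$,

$$\max(s^*,\Lambda)\le s(w)+\Lambda|v|^3+o_*(1)\le s^*|w|^2+\Lambda|v|^2+o_*(1).$$

In case ii) this forces $|v|=o_*(1)$ and $s(w)=s^*+o_*(1)$. In case iii) it forces $|w|=o_*(1)$. Now use (14). ∎

For the independent assets of section four, $s^*$ is the largest absolute standardised skewness of a single asset. When $s^*$ has a positive limit, (10) places the threshold between ii) and iii) at $T=n^{3/2}/s^*$.

To see the Gaussian field at work we need a finer scale. Let $X_t=\sigma_tZ_t$, where $Z_t$ is standard normal and $\sigma_t>0$ is independent of it. The law of $\sigma_t$ is fixed, with $E\sigma_t^2=1$ and $E\sigma_t^q<\infty$. Here $s=0$, so no portfolio improves on Markowitz.

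Since $h(\sigma z)=\sigma^3h(z)+3(\sigma^3-\sigma)z$, the covariance of $G$ is $\xi(u'v)$, where

$$\xi(r)=6E[\sigma_t^6]\,r^3+9E\big[(\sigma_t^3-\sigma_t)^2\big]\,r .$$

Call a function *admissible* if it is continuous, non-negative, non-increasing and concave. We use the ground state formula of Jagannath and Tobasco (2017, Theorem 1.3 and equation (1.2.3)), also obtained by Chen and Sen (2017). Let a centred Gaussian field on the unit sphere of $\mathbb R^N$ have covariance $\chi(u'v)$, where $\chi$ is a non-linear polynomial with non-negative coefficients and $\chi(0)=0$. Its expected maximum, divided by $\sqrt N$, tends to

$$\frac12\min_{\phi\text{ admissible}}\Big\{\chi'(0)\phi(0)+\int_0^1\Big(\chi''\phi+\frac1\phi\Big)\Big\}. \tag{16}$$

They state this with a non-random linear term. By rotation invariance, a Gaussian linear term gives the same limit.

Accordingly, define $\mathcal E(1)=0$ and, for $0\le Q<1$,

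$$\mathcal E(Q)=\frac12\min_{\phi\text{ admissible on }[Q,1]}\Big\{\xi'(Q)\phi(Q)+\int_Q^1\Big(\xi''\phi+\frac1\phi\Big)\Big\}. \tag{17}$$

**Proposition 4:** In this market assume (A1) and (A3), and let $\zeta$ be a rate. Suppose that $\zeta$ is bounded or that returns are normal. THEN, uniformly in $\rho$,

$$\hat S(\rho)=\max_{\rho^2\le Q\le1}\Big[\sqrt{n/T}\;\mathcal E(Q)+\Lambda\,(Q-\rho^2)^{3/2}\Big]+o_P(\zeta). \tag{18}$$

*Proof:* Fix $k$. Let $\mathcal L$ be a non-random subspace of dimension at most $k+1$, and let $w\in\mathcal L$ have $|w|^2=Q\le1$. The points of $\mathbb S$ that project to $w$ form a slice. They are the points $w+\sqrt{1-Q}\,v$ with $v$ a unit vector orthogonal to $\mathcal L$.

On this slice, $G$ has the law of one centred normal variable plus an independent field with covariance function $\chi(r)=\xi(Q+(1-Q)r)-\xi(Q)$. A linear change of variable and a rescaling of $\phi$ turn (16) into (17). So the expected maximum of $G/\sqrt n$ on the slice tends to $\mathcal E(Q)$. By Gaussian concentration, any fixed deviation has probability exponentially small in $n$.

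Outside another exponentially small event, $G/\sqrt n$ has a bounded Lipschitz constant. The slices of $w$ and $\tilde w$ are within Hausdorff distance $C|w-\tilde w|^{1/2}$. Hence $\mathcal E$ is continuous, and a finite net makes the approximation uniform in $w$.

Let $\Pi_I$ be the projection on the span $\mathcal L_I$ of $a_0$ and $(X_t)_{t\in I}$. The field $G$ is independent of the sample, and $|\mathcal I_k|=e^{o(n)}$. A union bound therefore gives, uniformly in $I\in\mathcal I_k$ and in $w\in\mathcal L_I$ with $|w|\le1$,

$$\max\big\{G(u)/\sqrt n:\ u\in\mathbb S,\ \Pi_Iu=w\big\}=\mathcal E(|w|^2)+o_P(1). \tag{19}$$

The directions $\omega_t=X_t/|X_t|$ are independent and uniform on $\mathbb S$. So all inner products between distinct vectors among $a_0,\omega_1,\dots,\omega_T$ are $O_P(\sqrt{(\log T)/n})=o_P(1)$. Thus, uniformly in $I$ and $u$,

$$(a_0'u)^2+\sum_{t\in I}(\omega_t'u)^2=|\Pi_Iu|^2+o_P(1). \tag{20}$$

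For $u\in\mathbb S_\rho$ and $Q=|\Pi_Iu|^2$, it follows that

$$\frac1T\sum_{t\in I}y_t(u)^3\le\Lambda\big[(Q-\rho^2)^{3/2}+o_P(1)\big].$$

For every $Q\in[\rho^2,1]$, this bound is attained on a whole slice. Take $I=\{t^*\}$ and $w=\rho a_0+\sqrt{Q-\rho^2}\,\omega$, where $\omega$ is the normalised component of $\omega_{t^*}$ orthogonal to $a_0$.

Together with (19), this evaluates the right side of (2) for $f=0$ and $\mathcal A=\mathbb S_\rho$. Proposition 1 with $\mathcal A=\mathbb S$ also gives $\|\hat s\|=O_P(\zeta)$, so (11) proves (18) for each $\rho$. Uniformity follows from the remark after (11) and the continuity of $\mathcal E$. ∎

For normal returns with $T=o(n^2)$, formula (18) becomes

$$\hat S(\rho)=\frac{n^{3/2}}{T}\big[(1-\rho^2)^{3/2}+o_P(1)\big].$$

After taking cube roots and rescaling, the limiting isovariance curve is an ellipse. A well-behaved trade-off between mean and skewness can thus be produced by noise alone.

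The top of the normal curve can be computed for every sample size. Let

$$\lambda_c^2=\min_{0<Q<1}\frac{-\log(1-Q)-Q}{Q^3},\qquad \lambda_c\approx1.2066,$$

with the minimum attained at $Q_c\approx0.645$. For $\lambda\ge\lambda_c$, let $Q_\lambda$ be the larger root of $3\lambda^2Q(1-Q)=1$, and put

$$\Psi(\lambda)=\lambda Q_\lambda^{3/2}+\sqrt{3(1-Q_\lambda)} .$$

For $\lambda<\lambda_c$, put $Q_\lambda=0$ and $\Psi(\lambda)=\Psi(\lambda_c)\approx1.657$.

These quantities have appeared before. The constant $1.657$ is the ground state energy of the spherical three-spin glass (Auffinger et al., 2013). The function $\Psi$ is the limit of the maximised likelihood criterion in the spiked Gaussian tensor model (Jagannath et al., 2020). In that model a signal is planted, whereas here an observation plays the part of the signal.

**Proposition 5:** Let returns be normal, assume (A1), and put $\lambda_n=n/\sqrt{6T}$. THEN:

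i) the maximum sample coefficient of skewness over all portfolios is $\sqrt{6n/T}\;\Psi(\lambda_n)\,(1+o_P(1))$;

ii) if $\lambda_n\to\lambda\in(0,\lambda_c)$, then $\max_t|y_t(\hat u)|=o_P(\sqrt n)$;

iii) if $\lambda_n\to\lambda\in(\lambda_c,\infty)$, then one date has $y_t(\hat u)=\sqrt{nQ_\lambda}\,(1+o_P(1))$, and all other dates have $y_t(\hat u)=o_P(\sqrt n)$, uniformly.

*Proof:* These statements do not depend on the mean, so we may assume (A3). Here $\mathcal E=\sqrt6\,\mathcal E_0$, where $\mathcal E_0$ is (17) for $\xi(r)=r^3$. Also $|X_t|^2=n(1+o_P(1))$ uniformly in $t$, so $\Lambda=\sqrt6\,\gamma\lambda_n(1+o_P(1))$. The Appendix shows that

$$\max_{0\le Q\le1}\big[\mathcal E_0(Q)+\lambda Q^{3/2}\big]=\Psi(\lambda), \tag{21}$$

and that $Q_\lambda$ is the only maximiser when $\lambda\ne\lambda_c$. Maximising (18) over $\rho$, with $\zeta=\gamma(1+\lambda_n)$, gives i).

In cases ii) and iii), $\zeta=\gamma$ is a rate and $\ell$ is of order $\sqrt n$. Apply part i) of the Comparison Lemma with $F_I(u)=-\mathcal E(|\Pi_Iu|^2)$. By (19),

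$$W_L(u)\le\mathcal E(|\Pi_Iu|^2)+o_*(1)$$

uniformly in $I$ and $u$.

Take $I=J(\hat u)$, $Q=|\Pi_I\hat u|^2$ and $m_t=y_t(\hat u)/\sqrt n$. By (20), $\sum_{t\in I}m_t^2\le Q+o_*(1)$. By i), (11) and (4),

$$\Psi(\lambda)\le\mathcal E_0(Q)+\lambda\sum_{t\in I}m_t^3+o_*(1)\le\mathcal E_0(Q)+\lambda Q^{3/2}+o_*(1).$$

Uniqueness in (21) forces $Q=Q_\lambda+o_*(1)$ and $\sum_{t\in I}m_t^3=Q_\lambda^{3/2}+o_*(1)$.

If $Q_\lambda=0$, all $m_t$ with $t\in I$ are $o_*(1)$. If $Q_\lambda>0$, the inequality $\sum m_t^3\le(\max m_t)\sum m_t^2$ shows that one of them is $\sqrt{Q_\lambda}+o_*(1)$ and the rest are $o_*(1)$. Dates outside $I$ have $|m_t|\le\delta\ell/\sqrt n=O(\delta)$. ∎

The transition occurs at $T=n^2/(6\lambda_c^2)\approx0.1145\,n^2$. As $T$ falls through this value, the share of sample skewness due to the best date jumps from zero to about 38%. For 500 assets the asymptotic threshold is about 28,600 observations, more than a century of daily data.

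## 6. Conclusions

Under (A1) and (A2), the optimal value of a programme that uses sample skewness is determined, to first order, by true skewness, a Gaussian field and a few dates. In factor markets and normal scale mixtures, under the further conditions of section five, this yields the whole sample frontier.

These formulas bear on how far the Markowitz portfolio lies from the optimum. Under normal returns it is optimal, yet the sample shows a gain in skewness of $\sqrt{6n/T}\,\Psi(n/\sqrt{6T})$ from abandoning it. An estimated gain should be judged against this benchmark, or against (18) when volatility is random. The lottery asset comes from letting single dates enter with their full cube, which supports the use of robust moment estimators such as those of Oliveira et al. (2026).

The results are first-order limits and do not give finite-sample critical values. Serially dependent returns, samples with $T$ proportional to $n$, and tails with six or fewer moments remain to be treated.

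## Appendix

We use the following maximal inequality (Chernozhukov et al., 2014, Corollary 5.1). Let $\mathcal F$ be a class of functions bounded by $B$, with second moments at most $\sigma_0^2\le B^2$. Suppose that, for every probability measure and every $0<\epsilon<1$, it can be covered in $L^2$ by $(C/\epsilon)^{Cn}$ balls of radius $\epsilon B$. Then

$$E\sup_{g\in\mathcal F}\Big|\sum_t\big(g(X_t)-Eg(X_t)\big)\Big|\le C\Big(\sigma_0\sqrt{nT\log(eB/\sigma_0)}+Bn\log(eB/\sigma_0)\Big). \tag{A.1}$$

Indicators of half-spaces and clipped linear functions satisfy the covering condition, being VC-subgraph classes of index $O(n)$ (van der Vaart and Wellner, 1996, section 2.6). Since $h$ is $3L^2$-Lipschitz on $[-L,L]$, so do the differences $h_L(u'X)-h_L(v'X)$, with $B=2L^3$.

**Proof of the Counting Lemma in section 2:**

Taking $B=\sigma_0=1$ in (A.1) gives $E\Delta(z)\le C\sqrt{nT}$.

Put $z_0=(T/n)^{1/q}$. For $1\le z\le z_0$, take $\sigma_0^2=\min(1,Kz^{-q})$ and note that $n\le\sqrt{nT}\,z^{-q/2}$. Then

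$$E\Delta(z)\le C\sqrt{nT}\,z^{-q/2}\log(ez)\le C\sqrt{nT}\,z^{-3-c}.$$

Now let $z_0\le z\le b$ and $D\le b$. As in the decoupling argument of Vershynin (2011), we replace $u$ by a direction built from few observations. We build it with the perceptron iteration (Novikoff, 1962), and count as in sample compression (Littlestone and Warmuth, 1986).

Suppose that $\mathcal T=\{t:y_t(u)>z\}$ is not empty, and start with $v_1=X_t$ for some $t\in\mathcal T$. As long as some $t\in\mathcal T$ has $v_i'X_t\le z|v_i|/2$, put $v_{i+1}=v_i+X_t$. Then

$$|v_i|\ge u'v_i>iz,\qquad |v_{i+1}|^2\le|v_i|^2+z|v_i|+b^2 .$$

If $|v_i|\ge2b^2/z$, the second inequality gives $|v_{i+1}|\le|v_i|+3z/4$. Otherwise $|v_{i+1}|\le3b^2/z$. By induction $|v_i|\le3b^2/z+3iz/4$, so $i\le j:=\lceil12b^2/z^2\rceil$.

The iteration thus stops at a sum $v$ of at most $j$ observations, with repetitions allowed, such that $v'X_t>z|v|/2$ for all $t\in\mathcal T$.

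There are $\binom{T+j}{j}\le\Theta^j$ multisets of at most $j$ dates, where $\Theta=e(1+T/j)$. Since $j\ge n/z^2$ and $T/n\le z^q$, we have $\Theta\le2ez^{q+2}$.

For a multiset $m$ with sum $v_m$, let $R_m$ count the dates outside $m$ with $v_m'X_t>z|v_m|/2$. We have shown that $\sup_uN_u(z)\le j+\max_mR_m$ on $\{D\le b\}$.

Given the observations in $m$, the variable $R_m$ is binomial with success probability at most $p=K(2/z)^q$. Hence $Ee^{\theta R_m}\le\exp(Tpe^\theta)$ for $\theta>0$, and Jensen's inequality gives

$$E\max_mR_m\le\big(j\log\Theta+Tpe^\theta\big)/\theta .$$

Take $\theta=c\log\Theta/(q+2)$. The right side is then at most $C(b^2z^{-2}+Tz^{-q+c})$.

Since $T\le\sqrt{nT}\,z^{q/2}$ and $q/2=3+2c$, we have $Tz^{-q+c}\le\sqrt{nT}\,z^{-3-c}$. Finally, $\Delta(z)\le\sup_uN_u(z)+TKz^{-q}$, and the last term obeys the same bound. ∎

**Proof of the Comparison Lemma in section 2:**

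Construct, jointly with $G$, the Gaussian field $G_L$ associated with $h_L$, matching all covariances. Let $y=u'X_t$, $\tilde y=v'X_t$ and $m=\max(|y|,|\tilde y|)$. Then

$$|(h-h_L)(y)-(h-h_L)(\tilde y)|\le3m^2\,1\{m>L\}\,|y-\tilde y| .$$

By Hölder's inequality and (A2), the right side has second moment at most $CL^{6-q}|u-v|^2$. The field $G-G_L$ is odd, so Dudley's entropy bound gives

$$E\|G-G_L\|\le CL^{-c}\sqrt n. \tag{A.2}$$

The increments of $G_L$ have standard deviation at most $3L^2|u-v|$. Taking $L=2$ shows that $E\|G\|\le C\sqrt n$.

For $\tau\le1/2$, write $\operatorname{osc}_\tau(g)=\sup_{|u-v|\le\tau}|g(u)-g(v)|$. Dudley's bound, and (A.1) with $\sigma_0=3L^2\tau$, give

$$\limsup_n\,E\big[\operatorname{osc}_\tau(W_L)+\operatorname{osc}_\tau(G_L/\sqrt n)\big]\le C_L\,\tau\sqrt{\log(1/\tau)}, \tag{A.3}$$

where $C_L$ may also depend on $L$.

Cover $\mathbb S$ by at most $(6/\tau)^n$ closed caps of diameter at most $\tau$. Given a continuous $F$ on $\mathcal A$, choose in each cap that meets $\mathcal A$ the lexicographically first maximiser of $F$ on the intersection. Call the resulting finite set $U(F)$. For every continuous $g$,

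$$0\le\max_{\mathcal A}(F+g)-\max_{U(F)}(F+g)\le\operatorname{osc}_\tau(g). \tag{A.4}$$

We claim that, uniformly over non-random $F$,

$$E\max_{\mathcal A}(F+W_L)-E\max_{\mathcal A}(F+G_L/\sqrt n)\to0. \tag{A.5}$$

We use Lindeberg's method with a smoothed maximum, as in Chatterjee (2005). For $\beta>0$ let

$$\Phi(g)=\frac1{\beta n}\log\sum_{u\in U(F)}e^{\beta n(F(u)+g(u))}.$$

This is within $\beta^{-1}\log(6/\tau)$ of $\max_{U(F)}(F+g)$.

Write $W_L=\sum_t\psi_t$, with one term for each date. Replace the terms, one at a time, by independent copies of $G_L/\sqrt{nT}$. At each step, let $g$ be the sum of the other terms and let $\psi$ be the term removed or inserted. The two choices of $\psi$ are independent of $g$ and have the same mean and covariance. So only the third-order Taylor remainder matters.

Let $\pi$ be the probability on $U(F)$ proportional to $e^{\beta n(F+g)}$. The third derivative of $\Phi(g+\theta\psi)$ in $\theta\in[0,1]$ is $(\beta n)^2$ times the third central moment of $\psi$ under weights proportional to $\pi e^{\theta\beta n\psi}$. By Jensen's inequality applied to the normalising sum, its absolute value is at most

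$$8(\beta n)^2\sum_{u,v}\pi(u)\pi(v)\,|\psi(u)|^3\,e^{\beta n(|\psi(u)|+|\psi(v)|)} .$$

Each $\sqrt{nT}\,\psi(u)$ is either bounded by $2L^3$ or normal with variance at most $L^6$. Once $\beta\gamma\le1$, the expectation of the display is at most $C_L(\beta n)^2(nT)^{-3/2}$.

The $T$ replacements therefore change $E\Phi$ by at most $C_L\beta^2\gamma$, which tends to zero. Letting $\beta\to\infty$ and then $\tau\to0$, and using (A.3) and (A.4), proves (A.5).

To prove i), fix $I$. Inside $W_L$, replace the observations indexed by $I$ with fresh independent copies. This changes $W_L$ by at most $2kL^3/\sqrt{nT}$, and makes it independent of $F_I$.

Now condition on $F_I$. By the bounded differences inequality, the modified $\max_{\mathcal A}(F_I+W_L)$ deviates from its mean by more than $\eta$ with probability at most $2\exp(-n\eta^2/(2L^6))$. Gaussian concentration gives the bound $2\exp(-n\eta^2/C)$ for $\max_{\mathcal A}(F_I+G/\sqrt n)$. By (A.2) and (A.5), the two means differ by at most $CL^{-c}+o(1)$, uniformly in $F_I$. Since $|\mathcal I_k|\le(T+1)^k=e^{o(n)}$, a union bound proves i).

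For ii) we use the insensitivity of exponential weights to any one observation, an idea familiar from differential privacy (McSherry and Talwar, 2007). Fix $\tau$ and $\beta$. Give each pair $(I,u)$ with $u\in U(F_I)$ a probability $\pi(I,u)$ proportional to $e^{\beta n(F_I(u)+W_L(u))}$.

For large $n$ there are at most $e^{dn}$ pairs, where $d=1+\log(6/\tau)$. The pairs whose value is more than $(d+1)/\beta$ below the best therefore have total probability at most $e^{-n}$.

For a date $t$, define $\pi^t$ in the same way, but using only the pairs with $t\notin I$ and with $W_L-\psi_t$ in place of $W_L$. Then $\pi^t$ is independent of $X_t$. Since $\beta n|\psi_t|\le2L^3\beta\gamma\to0$, for large $n$ we have $\pi(I,u)\le2\pi^t(I,u)$ whenever $t\notin I$. By (A2),

$$E\,\pi\big\{(I,u):|y_t(u)|>H\text{ for some }t\notin I\big\}\le2TKH^{-q}\to0 .$$

So, with probability tending to one, some pair avoids both exceptional sets. By (A.4), its value is within $(d+1)/\beta+\operatorname{osc}_\tau(W_L)$ of the maximum over $\mathcal I_k\times\mathcal A$. Taking $\tau$ small and then $\beta$ large, and using (A.3), proves ii). ∎

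**Proof of formula (21) in section 5:**

Let $g(y)=-\log(1-y)-y-\lambda_c^2y^3$. Then $g\ge0$ on $[0,1)$ and $g(0)=g(Q_c)=g'(Q_c)=0$, where

$$g'(y)=\frac{y}{1-y}\big[1-3\lambda_c^2y(1-y)\big].$$

By Rolle's theorem, $g'$ also vanishes somewhere in $(0,Q_c)$. So $Q_c$ is the larger root of the bracket, that is, $Q_c=Q_{\lambda_c}>1/2$.

Let $\mathcal P_Q(\phi)$ be the expression in braces in (17), for $\xi(r)=r^3$. For a positive admissible $\phi_0$, put

$$\mathcal D(\phi)=3Q^2\phi(Q)+\int_Q^1\big(6r-\phi_0^{-2}\big)\phi\,dr,\qquad R(y)=3y^2-\int_Q^y\phi_0^{-2}dr .$$

Since $1/\phi\ge2/\phi_0-\phi/\phi_0^2$, we have $\mathcal P_Q(\phi)\ge\mathcal D(\phi)+2\int_Q^1\phi_0^{-1}$, with equality at $\phi_0$.

Every admissible function is a uniform limit of non-negative combinations of the constant $1$ and the functions $1-\max(r,p)$, $Q\le p\le1$. On these, $\mathcal D$ takes the values $R(1)$ and $\int_p^1R$. If all these values are non-negative and $\mathcal D(\phi_0)=0$, then $\mathcal E_0(Q)=\int_Q^1\phi_0^{-1}$.

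For $1/2\le Q<1$, take the constant $\phi_0=\sqrt{(1-Q)/3}$. Then $R(y)=3(1-y)\big(Q-(1-Q)y\big)/(1-Q)\ge0$ and $R(1)=0$. Hence

$$\mathcal E_0(Q)=\sqrt{3(1-Q)}\qquad(1/2\le Q\le1). \tag{A.6}$$

For $Q=0$, take $\phi_0(r)=\lambda_c\sqrt{Q_c}\,(1-Q_cr)$. Then $R(y)=-g'(Q_cy)/(\lambda_cQ_c)^2$. So $R(1)=0$ and $\int_p^1R=g(Q_cp)/(\lambda_c^2Q_c^3)\ge0$, with equality at $p=0$. As $\phi_0$ is affine, $\mathcal D(\phi_0)=0$. Hence

$$\mathcal E_0(0)=\frac{-\log(1-Q_c)}{\lambda_cQ_c^{3/2}}=\Psi(\lambda_c).$$

For $Q\le Q_c$, put $p=\sqrt{Q/Q_c}$ and use the test function $\phi(r)=\phi_0(\max(r,p))$, with this last $\phi_0$. Direct integration gives

$$\mathcal P_Q(\phi)=2\Psi(\lambda_c)-2\lambda_cQ^{3/2}-\frac{g(Q_cp)}{\lambda_cQ_c^{3/2}} .$$

For $Q\ge Q_c$, (A.6) shows that the derivative of $\mathcal E_0(Q)+\lambda Q^{3/2}$ has the sign of $3\lambda^2Q(1-Q)-1$. These two facts imply that

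$$\mathcal E_0(Q)+\lambda_cQ^{3/2}\le\Psi(\lambda_c)\qquad(0\le Q\le1),$$

with equality at $0$ and at $Q_c$.

Now add $(\lambda-\lambda_c)Q^{3/2}$ to the left side. For $\lambda<\lambda_c$, the only maximiser is $0$. For $\lambda>\lambda_c$, every $Q<Q_c$ does strictly worse than $Q_c$, and the only maximiser on $[Q_c,1]$ is $Q_\lambda$. ∎
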